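\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{The Optimal Dimension of Linear Embeddings for Distance Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cherapanamjeri and Nelson showed that a stack of Randomized Hadamard Transforms (RHTs) embeds $\R^d$ into $\Ot(d/\eps^2)$ dimensions so that the length of \emph{every} vector can be estimated within $1\pm\eps$ from a few random coordinates of its image. We determine how far the embedding dimension can be reduced. For arbitrary linear embeddings, and arbitrary algorithms that adaptively read a bounded number of coordinates to bounded precision, the threshold for the ratio of the embedding dimension to $d$ is exactly $(1+\eps)^2/(4\eps)$. RHTs with sign diagonals meet this bound up to logarithmic factors, which saves a factor $1/\eps$. For a class of averaging estimators that includes the truncated absolute value of Cherapanamjeri and Nelson, we prove a lower bound of $\Omega(d/\eps)$ for all $\eps\geq d^{-1/4}$. Finally, we give an example showing that the general lower bound cannot be extended to polynomially many reads and polynomial precision: in that regime $d+o(d)$ dimensions suffice, even for polynomially small $\eps$.
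\end{abstract}

\section{Introduction}

Random linear maps are a standard way to estimate Euclidean distances quickly. One stores $Ax$ for each data point $x$ and, given a query $q$, estimates $\norm{q-x}$ from $Aq-Ax$. If $A$ reduces the dimension, it has a kernel, and adaptively chosen queries can defeat it \cite{HW13}. Cherapanamjeri and Nelson \cite{CN20,CN22} avoid this by letting $A$ \emph{increase} the dimension and reading only a few coordinates of $Aq-Ax$, chosen afresh for each query. Their fastest construction \cite{CN22} is a stack of Randomized Hadamard Transforms,
\begin{equation}
Az=(HD^1z,\ HD^2z,\ \dots,\ HD^mz)\in\R^{md}, \tag{RHT}\label{eq:rht}
\end{equation}
where $d$ is a power of two, $H=H_d$ is the $\pm1$ Walsh--Hadamard matrix, and the $D^j$ are independent diagonal Gaussian matrices. For $m=\Ot(\eps^{-2})$, they prove that the average of a $1$-Lipschitz function over the entries of $Az$ is within $\eps$ of its Gaussian expectation, simultaneously for all $\norm{z}\leq1$. Applied to $\min(|t|,r)$, this lets them recover $\norm{z}$ by sampling.

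The embedding dimension $\Ot(d/\eps^2)$ determines the space, construction time and update time of their data structure, and it is natural to ask whether it is necessary. The available lower bounds do not answer this. The space bound of $\Omega(nd)$ bits for $n$ points \cite{CN20} does not grow as $\eps\to0$. The bounds in \cite[Appendix A]{CN22} do scale as $\eps^{-2}$, but they measure the fluctuations of two particular Gaussian ensembles. We allow any matrix and any query algorithm.

\begin{definition}\label{def:local}
A matrix $A\in\R^{N\times d}$ with rows $a_1,\dots,a_N$ is an \emph{$(\eps,k,\eta)$-local embedding} if there is a randomized algorithm with the following property. For every $z\in\R^d$ and every $y\in\R^N$ satisfying
\[
\forall i\in[N]:\quad |y_i-\inp{a_i}{z}|\leq\eta\cdot\frac{\norm{a_i}\norm{z}}{\sqrt d},
\]
the algorithm reads at most $k$ entries of $y$ and, with probability at least $2/3$, outputs a number in $[(1-\eps)\norm{z},(1+\eps)\norm{z}]$.
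\end{definition}

The algorithm knows $A$, may choose its reads adaptively, and has unlimited running time. The quantity $\norm{a_i}\norm{z}/\sqrt d$ is the typical size of the $i$th coordinate for a random direction $z$, so $\eta$ is a relative precision. The Euclidean constructions of \cite{CN20,CN22} are local embeddings in which $k$ and $1/\eta$ are polynomial in $1/\eps$ and independent of $d$. Our main result gives the exact threshold for such embeddings.

\begin{theorem}\label{thm:main}
Let $\eps\in(0,1)$ and define
\[
m^*(\eps):=\frac{(1+\eps)^2}{4\eps}.
\]
\begin{enumerate}
\item If $m<m^*(\eps)$, then for every $k\in\mathbb N$, every $\eta>0$ and all sufficiently large $d$, no $(\eps,k,\eta)$-local embedding of $\R^d$ has at most $md$ rows.
\item If $m>m^*(\eps)$, then there are $k\in\mathbb N$ and $\eta>0$ such that for all sufficiently large $d$, some $(\eps,k,\eta)$-local embedding of $\R^d$ has $\lceil md\rceil$ rows.
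\end{enumerate}
\end{theorem}

For example, with $2d$ rows the limiting accuracy is $\eps=3-2\sqrt2$. The first part is the main contribution; we know of no earlier lower bound for this problem beyond the trivial $N\geq d$. The second part follows from the uncertainty principle for random tight frames \cite{LV10} by keeping track of its leading constant.

A local embedding resembles a locally decodable code \cite{KT00}, and lower bounds for approximate codes of that kind over $\R$ appear in \cite{BDHS14}. Those codes must recover every coordinate of the message. Here only its length is required, and constant rate is possible with a constant number of reads.

\subsection{Distance Estimation with RHTs}

RHTs with sign diagonals do not satisfy the uniform Gaussian approximation theorem of \cite{CN22}, as that paper points out. They are nevertheless better local embeddings, and come within logarithmic factors of Theorem~\ref{thm:main}.

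\begin{theorem}\label{thm:signs}
Let $d\geq2$ be a power of two, $\eps,\delta\in(0,1/2)$, and $m=\lceil C\eps^{-1}\log d\,\log(d/\delta)\rceil$ for a large absolute constant $C$. Let the diagonal entries in \eqref{eq:rht} be independent uniform signs. Then with probability at least $1-\delta$, $A$ is an $(\eps,k,\eps/2)$-local embedding with $k=O(\eps^{-2}\log d\,\log m)$.
\end{theorem}

The algorithm computes a trimmed mean of squares of uniformly sampled entries. Substituting it into the data structure of \cite[Theorem 1.3]{CN22}, with a median over $O(\log(n/\delta))$ runs, reduces the space and construction time from $\Ot(nd/\eps^2)$ to $\Ot(nd/\eps)$. The update time becomes $\Ot(d/\eps)$ and the query time $\Ot(d/\eps+n/\eps^2)$. Unlike the space savings in \cite{CSW23}, this requires no bound on the number of queries.

\subsection{The Polynomial Regime}

Our proof of Theorem~\ref{thm:main} uses a regularity lemma, and the value of $d$ from which it applies is of tower type. The next two results address what happens when the parameters are polynomially related. The first covers every matrix, with an estimator of the kind used in \cite{CN22}.

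\begin{theorem}\label{thm:concave}
Let $f:\R\to\R$ be even and $1$-Lipschitz, with $t\mapsto f(\sqrt t)$ concave and nondecreasing. Let $A$ have $N\geq d$ rows of norm at most $\sqrt d$, and put $\bar f(z):=\frac1N\sum_i f(\inp{a_i}{z})$. Then there are $z_0,z_1\in\R^d$ with
\[
\norm{z_0}=1,\qquad 1+\frac{d}{2N}\leq\norm{z_1}^2\leq2,\qquad \bar f(z_1)\leq\bar f(z_0)+Cd^{-1/4},
\]
where $C$ is an absolute constant.
\end{theorem}

The hypothesis holds for $\min(|t|,r)$ and for $\min(t^2,r^2)/(2r)$. Suppose that on $1\leq\norm{z}\leq2$, the average $\bar f(z)$ is within $\eps$ of a function of $\norm{z}$ whose slope is at least a positive constant. Then Theorem~\ref{thm:concave} gives $N=\Omega(d/\eps)$ for every $\eps\geq d^{-1/4}$.

For unrestricted algorithms, on the other hand, the lower bound is false in this regime.

\begin{theorem}\label{thm:example}
For every $\gamma\in(0,1)$ there is $c>0$ such that, for all sufficiently large powers of two $d$, there is a $(d^{-c},d^{\gamma},d^{-4})$-local embedding of $\R^d$ with entries in $\{0,\pm1\}$ and at most $d+d^{1-c}$ rows.
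\end{theorem}

This example rests on the non-rigidity of $H$, discovered by Alman and Williams \cite{AW17}, and uses the factorization argument of Alman \cite{Alm21}. The link between rigidity and linear data structures is studied in \cite{DGW19}. We do not determine where between Theorems~\ref{thm:main} and~\ref{thm:example} the threshold breaks down. Our lower bounds concern linear embeddings, and make no claim about general data structures.

\paragraph{Organization:} Section~\ref{sec:overview} sketches the lower bound in Theorem~\ref{thm:main}, and Section~\ref{sec:lower} proves it. Section~\ref{sec:upper} proves the matching upper bound and Theorem~\ref{thm:signs}. Section~\ref{sec:poly} proves Theorems~\ref{thm:concave} and~\ref{thm:example}. Appendix~\ref{sec:misc} states the standard inequalities we use.

\paragraph{Notation:} For a matrix $Y$, we write $\norm{Y}$, $\norm{Y}_F$ and $\norm{Y}_{\max}$ for its spectral norm, Frobenius norm and largest absolute entry, and $Y_q$ for its $q$th row. For $T\subseteq[N]$, we let $|Y|_T:=\max_{q,r\notin T}|Y_{qr}|$ be the largest absolute entry \emph{outside} the rows and columns in $T$. A symmetric matrix is $s$-sparse if each row has at most $s$ nonzero entries. A polynomial of degree $D$ in such a matrix is $(s+1)^D$-sparse. Throughout,
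\[
\alpha:=\Big(\frac{1-\eps}{1+\eps}\Big)^2,\qquad\text{so that}\qquad m^*(\eps)=\frac1{1-\alpha}.
\]

\section{Proof Overview}\label{sec:overview}

This section is informal. Suppose first that the rows are unit vectors with $\sum_i a_ia_i^\top=mI$, where $m=N/d$. For $z=a_1$, a $1/m$ fraction of $\norm{Az}^2$ lies in one coordinate, which sampling will miss. This suggests an error of order $1/m$. It is not a proof, since an algorithm that knows $A$ might recognize $a_1$ from the other coordinates and correct its answer.

To prevent this, we can use many spikes at random positions. Let $J\subseteq[N]$ be a random set of small density $\rho$, let $g$ and the $\xi_i$ be standard Gaussians, and compare
\[
z_0=\sum_{i=1}^N\xi_ia_i\qquad\text{with}\qquad z_1=g+\rho^{-1/2}\sum_{i\in J}\xi_ia_i.
\]
Their squared norms are about $N$ and $N+d$. If the rows are nearly orthogonal, then a coordinate $q\notin J$ of $Az_1$ gains one unit of variance from $g$ and loses one unit because its own spike is absent. So the two vectors look alike outside $J$.

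This argument fails when rows are correlated. A spike then spills into neighbouring coordinates, by amounts that vary from row to row, and an algorithm can detect this by reading neighbours together. The correlations may form an expander, so we cannot split the rows into small clusters and treat each cluster separately.

\subsection{Our Approach}

We first approximate the large entries of the Gram matrix $AA^\top$ by a matrix $L$ that is both sparse and positive semidefinite. We then place the spikes along the columns of $A^\top L^{-1/2}$, using a polynomial in place of $L^{-1/2}$ to retain sparsity. The large coordinates of the image of the $i$th spike are approximately $L^{1/2}e_i$. Hence the covariance lost outside a small set of coordinates is
\[
\sum_i L^{1/2}e_ie_i^\top L^{1/2}=L,
\]
which is, entry by entry, the covariance gained from $g$. Each spike has squared norm about $1$ or less, so the total is still at most about $N$.

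This makes squared norms in the ratio $N/(N+d)$ indistinguishable. To reach the sharp ratio $(N-d)/N$, we would like to subtract $I$ from both covariances. That may destroy positivity, and we repair it by averaging the construction over several inner products on $\R^d$. Finally, we restrict $z$ to a subspace on which all frequently read coordinates vanish, so that the algorithm is unlikely to find the exceptional set. This last step is analogous to the smoothing argument of \cite{KT00}.

\section{Proof of the Lower Bound}\label{sec:lower}

We start with the decomposition of the Gram matrix. Its proof is an energy increment, as in strong regularity lemmas \cite{AFKS00,Tao07}, with an additional step that preserves positivity.

\begin{lemma}\label{lem:reg}
For every $\zeta\in(0,1)$ and every function $t:\mathbb N\to(0,1]$, there is $s_0$ with the following property. Every $N\times N$ matrix $0\preceq G\preceq I$ can be written as $G=L+X+R$ where, for some $s\leq s_0$,
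\[
L\text{ is $s$-sparse},\qquad 0\preceq L\preceq I,\qquad\norm{X}_F^2\leq4\zeta N,\qquad\norm{R}_{\max}\leq t(s).
\]
\end{lemma}
\begin{proof}
Begin with $L=0$ and $s=1$. Given an $s$-sparse $0\preceq L\preceq I$, put $t=t(s)$. Let $X$ consist of the entries of $G-L$ of magnitude greater than $t$, and let $R=G-L-X$. If $\norm{X}_F^2\leq4\zeta N$, stop.

Otherwise, note that $\norm{G-L}\leq1$, so each row of $G-L$ has norm at most $1$. Thus $X$ is symmetric and $t^{-2}$-sparse, and its rows have $\ell_1$ norm at most $1/t$. In particular $\norm{L+X}\leq2/t$. Let $\clip(x)=\min(1,\max(0,x))$. Fix a polynomial $\pi$, depending only on $t$ and $\zeta$, which maps $[-2/t,2/t]$ into $[0,1]$ and is within $\zeta$ of $\clip$ there. Then $L':=\pi(L+X)$ satisfies $0\preceq L'\preceq I$ and is $s'$-sparse, with $s'$ depending only on $s,t,\zeta$.

The matrix $\clip(L+X)$ is the Frobenius projection of $L+X$ onto the convex set $\{Y:0\preceq Y\preceq I\}$, which contains $G$. Therefore $\norm{G-L'}_F\leq\norm{R}_F+\zeta\sqrt N$. Since $\norm{R}_F^2=\norm{G-L}_F^2-\norm{X}_F^2\leq N$, we get
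\[
\norm{G-L'}_F^2\leq\norm{R}_F^2+3\zeta N\leq\norm{G-L}_F^2-\zeta N.
\]
Replace $(L,s)$ by $(L',s')$ and repeat. As $\norm{G}_F^2\leq N$, there are at most $1/\zeta$ replacements.
\end{proof}

Next we construct the spikes. Below, $S$ is the covariance obtained by using all of them, and $S'$ is the covariance obtained from a sparse random subset. It will be important that $C_1$ does not depend on $\beta$.

\begin{lemma}\label{lem:hide}
For $\tau,\beta\in(0,1)$ there are $C_1=C_1(\tau)\geq1$ and $C_2=C_2(\tau,\beta)$ with the following property. If $N\geq C_2$ and $B\in\R^{N\times d'}$ has $\norm{B}\leq1$, then there are $d'\times d'$ matrices $S,S'\succeq0$ and a set $T\subseteq[N]$ with $|T|\leq\beta N$ such that
\begin{enumerate}
\item[(a)] $\norm{S}\leq C_1$ and $\norm{S'}\leq C_2$;
\item[(b)] $\tr S\leq(1+\beta)N$ and $\tr S'\geq\tr S-\beta N$;
\item[(c)] $|B(S'+I-S)B^\top|_T\leq\tau$.
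\end{enumerate}
\end{lemma}
\begin{proof}
Fix a polynomial $p$ with
\[
xp(x)^2\leq1\quad\text{and}\quad x-x^2p(x)^2\leq\tau/2\qquad\text{for all }x\in[0,1].
\]
Any sufficiently good uniform approximation of $(x+\tau/4)^{-1/2}$ will do. Let $M=\max(1,\max_{[0,1]}|p|)$. In this proof, $O(\cdot)$ hides constants depending only on $\tau$. Let $\zeta\in(0,1)$ be chosen later, and define the following functions of $s$:
\[
w=(s+1)^{\deg p+1},\qquad\rho=\zeta/w,\qquad u=\rho^2,\qquad t(s)=u/(M\sqrt w).
\]
Apply Lemma~\ref{lem:reg} to $G=BB^\top$ to get $L,X,R$ and $s$, and hence values of $w,\rho,u$.

\paragraph{The spikes:} Put $W=p(L)$ and $P=LW$. Both are symmetric and $w$-sparse, and
\begin{equation}\label{eq:WP}
\norm{W}\leq M,\qquad\norm{P}\leq1,\qquad\norm{L-P^2}\leq\tau/2,\qquad\tr(WP)\leq N.
\end{equation}
The matrix $Z=(G-L)W=XW+RW$ has $\norm{Z}\leq M$. The columns of $W$ have $\ell_1$ norm at most $M\sqrt w$, so $\norm{RW}_{\max}\leq u$. Let $E$ consist of the entries of $Z$ of magnitude greater than $2u$, and let $F=Z-E$. Each entry of $E$ is at most twice the corresponding entry of $XW$ in magnitude. Hence
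\begin{equation}\label{eq:PEF}
GW=P+E+F,\qquad\norm{E}_F^2=O(\zeta N),\qquad\norm{F}_{\max}\leq2u,
\end{equation}
and every row and column of $F$ has norm at most $M$.

Let $J$ contain each element of $[N]$ independently with probability $\rho$. Let $\Lambda$ be diagonal with $\Lambda_{ii}=\rho^{-1}\mathbf 1\{i\in J\}$, and write $\inp{x}{y}_\Lambda=x^\top\Lambda y$. Define
\[
S=B^\top W^2B,\qquad S'=B^\top W\Lambda WB.
\]
Then $\norm{S}\leq M^2$ and $\norm{S'}\leq M^2/\rho$. By \eqref{eq:WP} and \eqref{eq:PEF},
\begin{equation}\label{eq:trS}
\tr S=\tr(WGW)\leq N+M\sqrt N\norm{E}_F+2uM\sqrt w\,N=N+O(\sqrt\zeta N).
\end{equation}
Also, $\tr S'=\sum_i\Lambda_{ii}(WGW)_{ii}$ has mean $\tr S$ and variance at most $M^4N/\rho$.

\paragraph{The exceptional set:} Let $\Gamma=F(\Lambda-I)F^\top$. Put $q$ in $T$ if at least one of the following holds:
\begin{enumerate}
\item[(i)] $P_{qi}\neq0$ for some $i\in J$;
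\item[(ii)] $\norm{X_q}^2+\norm{E_q}^2+\inp{E_q}{E_q}_\Lambda>\sqrt\zeta$;
\item[(iii)] $|\Gamma_{qr}|>\zeta^{1/8}$ for some $r\in[N]$.
\end{enumerate}
The expected number of indices satisfying (i) is at most $w\rho N=\zeta N$. For (ii) it is $O(\sqrt\zeta N)$, by Markov's inequality and $\E\Lambda=I$. For (iii), let $v_{qr}=\sum_iF_{qi}^2F_{ri}^2$. The bounds on $F$ give $v_{qr}\leq4u^2M^2$ and $\sum_{q,r}v_{qr}\leq M^4N$. The variables $\Lambda_{ii}-1$ are independent and centered, with second moment at most $\rho^{-1}$ and fourth moment at most $\rho^{-3}$. Therefore
\[
\sum_{q,r}\E\,\Gamma_{qr}^4\leq4\rho^{-3}\sum_{q,r}v_{qr}^2\leq16M^6\rho^{-3}u^2N=O(\zeta N),
\]
and the expected number of indices satisfying (iii) is $O(\sqrt\zeta N)$. If $N>2M^4/(\rho\beta^2)$, then by Markov's and Chebyshev's inequalities we can fix $J$ so that
\begin{equation}\label{eq:J}
|T|=O(\sqrt\zeta N)\qquad\text{and}\qquad\tr S'\geq\tr S-\beta N.
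\end{equation}

\paragraph{The remaining entries:} Let $q,r\notin T$. Since (iii) fails, $\inp{F_q}{F_q}_\Lambda\leq M^2+1$, and likewise for $r$. We have $BS'B^\top=(GW)\Lambda(GW)^\top$. The failure of (i)--(iii) and Cauchy--Schwarz now give
\[
(BS'B^\top)_{qr}=\inp{E_q+F_q}{E_r+F_r}_\Lambda=\inp{F_q}{F_r}+O(\zeta^{1/8}).
\]
The inner product of any row of $P$ with any row of $F$ has magnitude at most $2u\sqrt w\leq2\zeta$. Thus
\[
(BSB^\top)_{qr}=\inp{P_q+E_q+F_q}{P_r+E_r+F_r}=(P^2)_{qr}+\inp{F_q}{F_r}+O(\zeta^{1/4}).
\]
Finally, $(BB^\top)_{qr}=L_{qr}+X_{qr}+R_{qr}=L_{qr}+O(\zeta^{1/4})$. Combining these with \eqref{eq:WP},
\begin{equation}\label{eq:off}
|B(S'+I-S)B^\top|_T\leq\tau/2+O(\zeta^{1/8}).
\end{equation}
Choose $\zeta=\zeta(\tau,\beta)$ small enough that \eqref{eq:trS}, \eqref{eq:J} and \eqref{eq:off} give (b), (c) and $|T|\leq\beta N$. Since $s\leq s_0$, the density $\rho$ is bounded below in terms of $\tau$ and $\beta$. This determines $C_2$, and we take $C_1=M^2$.
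\end{proof}

Lemma~\ref{lem:hide} says that $S'$ and $S-I$ look alike outside $T$, but $S-I$ need not be a covariance matrix. We now fix this without losing anything in the ratio of the traces.

\begin{lemma}\label{lem:pair}
For $\gamma,\tau,\beta\in(0,1)$ there are $C_3=C_3(\alpha,\tau)$ and $C_4=C_4(\alpha,\gamma,\tau,\beta)$ with the following property. Suppose $N\geq C_4$ and $(1-\alpha+4\gamma)N\leq d'\leq N$, and let $B\in\R^{N\times d'}$ have $\norm{B}\leq1$. Then there are $\Sigma_0,\Sigma_1\succeq\gamma I$ and $T\subseteq[N]$ with $|T|\leq\beta N$ such that
\[
\norm{\Sigma_0}\leq C_3,\quad\norm{\Sigma_1}\leq C_4,\quad\tr\Sigma_0\leq\alpha\tr\Sigma_1-\gamma N,\quad|B(\Sigma_1-\Sigma_0)B^\top|_T\leq\tau.
\]
\end{lemma}
\begin{proof}
Put $C=C_1(\alpha\tau)/\alpha$, $\ell=\lceil C^2/\gamma^2\rceil$ and $\beta'=\min(\gamma,\beta/\ell)$. Let $\mathcal K=\{K:\alpha I\preceq K\preceq I\}$. For $K\in\mathcal K$, apply Lemma~\ref{lem:hide} with parameters $\alpha\tau,\beta'$ to $\sqrt\alpha\,BK^{-1/2}$, which has norm at most $1$. From the resulting $S,S'$ and $T(K)$, define
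\[
U(K)=K^{-1/2}(S-I)K^{-1/2},\qquad V(K)=K^{-1/2}S'K^{-1/2}\succeq0.
\]
Then $\norm{U(K)}\leq C$, $\norm{V(K)}\leq C_2(\alpha\tau,\beta')/\alpha$, and $|B(V(K)-U(K))B^\top|_{T(K)}\leq\tau$. Since $\tr V(K)\geq\tr S'$, we also have
\begin{equation}\label{eq:response}
\tr(KU(K))-\alpha\tr V(K)\leq(1-\alpha)\tr S+\alpha\beta'N-d'\leq(1-\alpha+\beta')N-d'\leq-3\gamma N.
\end{equation}

We average these responses using online gradient ascent \cite{Zin03}. Let $h=\gamma/C^2$ and $K^1=I$, and let $K^{j+1}$ be the Frobenius projection of $K^j+hU(K^j)$ onto $\mathcal K$ (superscripts here are indices). For every $K\in\mathcal K$,
\[
\norm{K^{j+1}-K}_F^2\leq\norm{K^j-K}_F^2-2h\tr\big((K-K^j)U(K^j)\big)+h^2C^2N.
\]
Summing over $j\leq\ell$ and using $\norm{K^1-K}_F^2\leq N$,
\[
\frac1\ell\sum_{j=1}^\ell\tr\big((K-K^j)U(K^j)\big)\leq\frac{N}{2h\ell}+\frac{hC^2N}{2}\leq\gamma N.
\]
Let $U$ and $V$ be the averages of $U(K^j)$ and $V(K^j)$ over $j\leq\ell$, and let $T=\bigcup_{j\leq\ell}T(K^j)$. Then $|T|\leq\beta N$ and $|B(V-U)B^\top|_T\leq\tau$. By \eqref{eq:response},
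\[
\forall K\in\mathcal K:\quad\tr(KU)-\alpha\tr V\leq-2\gamma N.
\]
Split $U=U_+-U_-$ into its positive and negative parts. Take $K$ to have eigenvalue $1$ on the range of $U_+$ and $\alpha$ on its orthogonal complement. This gives $\tr U_+\leq\alpha\tr(V+U_-)-2\gamma N$. The matrices
\[
\Sigma_0=U_++\gamma I,\qquad\Sigma_1=V+U_-+\gamma I
\]
satisfy $\Sigma_1-\Sigma_0=V-U$ and have all the required properties, with $C_3=C+1$.
\end{proof}

We can now prove the first part of Theorem~\ref{thm:main}. We may assume $m\geq1$ and $\eta\leq1$. Define
\[
\gamma=\frac16\Big(\frac1m-(1-\alpha)\Big)>0,\qquad\sigma=\frac{\eta\gamma^{3/2}}{10\sqrt k},\qquad\theta=\frac1{100k},\qquad\tau=\frac{\theta\sigma^2}{k}.
\]
Suppose that for arbitrarily large $d$ there is an $(\eps,k,\eta)$-local embedding $A$ with $N\leq md$ rows. Definition~\ref{def:local} is unaffected by deleting zero rows, rescaling rows, or adding rows. So we may assume that $d\leq N\leq md$ and that every row has norm $\sqrt\gamma$. We may also assume that the algorithm reads exactly $k$ distinct entries on every input $y\in\R^N$.

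Let $\mu_q$ be the probability that entry $q$ is read when $y$ has independent standard Cauchy entries. Since $\sum_q\mu_q=k$, the set $Q=\{q:\mu_q>k/(\gamma N)\}$ has at most $\gamma N$ elements. Since $\norm{A}_F^2=\gamma N$, at most $\gamma N$ singular values of $A$ exceed $1$. Let $B$ be the restriction of $A$ to the subspace orthogonal to the corresponding right singular vectors and to the rows indexed by $Q$. We identify this subspace isometrically with $\R^{d'}$. Then $\norm{B}\leq1$ and
\[
d'\geq d-2\gamma N\geq(1-\alpha+4\gamma)N.
\]
Apply Lemma~\ref{lem:pair} with a constant $\beta$ to be fixed in Claim~\ref{clm:close}. The rows of $B$ indexed by $Q$ vanish, so we may remove the elements of $Q$ from $T$. For $b\in\{0,1\}$, let
\[
z_b\sim\cN(0,\Sigma_b),\qquad y^b=Bz_b+\sigma\xi,\qquad\Omega_b=B\Sigma_bB^\top+\sigma^2I,
\]
where $\xi\sim\cN(0,I)$ is independent of $z_b$. Thus $y^b\sim\cN(0,\Omega_b)$.

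\begin{claim}\label{clm:close}
For a suitable $\beta>0$ independent of $d$, the outputs of the algorithm on $y^0$ and $y^1$ are within $0.02$ in total variation distance.
\end{claim}
\begin{proof}
Fix the coins of the algorithm. A sequence of answers $v\in\R^k$ then determines the positions $q_1,\dots,q_k$ that were read. If the input $y$ has a density, the density of the answer sequence at $v$ equals the marginal density of $(y_{q_1},\dots,y_{q_k})$ at $v$. Hence pointwise comparisons of $k$-dimensional marginal densities carry over to answer sequences.

Let $y^*\sim\cN(0,(1-\theta)\Omega_0)$. Its covariance lies between $(\sigma^2/2)I$ and $(C_3+1)I$. So its $k$-dimensional marginal densities are at most $C_5$ times the product Cauchy density, where $C_5$ depends only on $k,\sigma,C_3$, and in particular not on $\beta$. Averaging over the coins, the algorithm reads an entry of $y^*$ in $T$ with probability at most
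\[
C_5\sum_{q\in T}\mu_q\leq C_5\beta k/\gamma.
\]
Choose $\beta$ so that this is at most $0.01$.

On any $k$ coordinates outside $T$, the matrix $\Omega_1-\Omega_0$ has spectral norm at most $k\tau=\theta\sigma^2$. On those coordinates we therefore have $(1-\theta)\Omega_0\preceq\Omega_b\preceq(1+\theta)\Omega_0$ for both values of $b$. By the formula for the Gaussian density, the marginal density of $y^b$ is everywhere at least
\[
\Big(\frac{1-\theta}{1+\theta}\Big)^{k/2}\geq(1-\theta)^k\geq0.99
\]
times that of $y^*$. So the joint laws of the coins and answers under $y^0$ and $y^1$ dominate a common measure of mass at least $0.99^2>0.98$.
\end{proof}

\begin{claim}\label{clm:far}
As $d\to\infty$, the outputs on $y^0$ and $y^1$ are at total variation distance at least $0.3-o(1)$.
\end{claim}
\begin{proof}
The variable $\norm{z_b}^2$ has mean $\tr\Sigma_b\geq\gamma d'\geq4\gamma^2d$ and variance $2\norm{\Sigma_b}_F^2=O(N)$. Put $\nu=\tr\Sigma_0+\gamma N/2$. By Chebyshev's inequality, with probability $1-o(1)$,
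\[
\norm{z_0}^2<\nu<\alpha\norm{z_1}^2\qquad\text{and}\qquad\norm{z_0},\norm{z_1}\geq\gamma\sqrt d.
\]
In this case every correct answer for $z_0$ is below $(1+\eps)\sqrt\nu$, and every correct answer for $z_1$ is above it.

Condition on such a $z_b$. Definition~\ref{def:local} permits errors of size $\eta\gamma^{3/2}=10\sqrt k\,\sigma$. Setting to zero every entry of $\xi$ of magnitude greater than $10\sqrt k$ therefore turns $y^b$ into a legal input. The noise in each newly read entry is independent of the earlier answers, so the run on $y^b$ meets such an entry with probability at most $k/(100k)=0.01$. Otherwise the two runs coincide. Hence the output on $y^b$ is correct with probability at least $2/3-0.01$, and the claim follows.
\end{proof}

The two claims contradict each other for large $d$. This proves the first part of Theorem~\ref{thm:main}. \qed

\section{Matching Embeddings}\label{sec:upper}

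For $\lambda\geq1$, call $A\in\R^{N\times d}$ \emph{$(\lambda,\theta)$-spread} if $A^\top A=NI$ and
\[
\forall z\text{ with }\norm{z}=1:\quad\frac1N\sum_{i=1}^N\inp{a_i}{z}^2\,\mathbf 1\{|\inp{a_i}{z}|>\lambda\}\leq\theta.
\]
Conditions of this type are standard in work on Euclidean sections of $\ell_1$, where stacks of orthogonal matrices are also used to obtain them \cite{Ind07,GLR10}. Because $\norm{Az}^2=N\norm{z}^2$ exactly, the only obstacle to sampling is the mass in the large entries.

\begin{lemma}\label{lem:trim}
Let $A$ be $(\lambda,\theta)$-spread, $0<\gamma\leq\theta<1$, $k\geq210\lambda^2\theta\gamma^{-3}$ and $\norm{z}=1$. Sample $k$ entries of $Az$ independently and uniformly, and discard the $\lfloor\gamma k/(2\lambda^2)\rfloor$ largest in magnitude. Let $Y$ be the sum of squares of the others, divided by $k$. Then
\[
\P\{1-\theta-\gamma\leq Y\leq1+\gamma\}\geq0.7.
\]
Moreover, changing each entry by at most $\eta'$ changes $\sqrt Y$ by at most $\eta'$.
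\end{lemma}
\begin{proof}
Let $x$ be a uniformly random entry, so $\E x^2=1$, and put $\lambda_1^2=20\lambda^2/\gamma$. The expected number of samples of magnitude above $\lambda_1$ is at most $\gamma k/(20\lambda^2)$. With probability at least $0.9$ they are all discarded, and then $Y$ is at most the sample mean of $x^2\mathbf 1\{|x|\leq\lambda_1\}$. This variable has mean at most $1$ and second moment at most $\lambda^2+\lambda_1^2\theta\leq21\lambda^2\theta/\gamma$. By Chebyshev's inequality, its sample mean exceeds $1+\gamma$ with probability at most $0.1$.

In the other direction, $Y+\gamma/2$ is at least the sample mean of $x^2\mathbf 1\{|x|\leq\lambda\}$. This variable has mean at least $1-\theta$ and variance at most $\lambda^2$. Its sample mean is below $1-\theta-\gamma/2$ with probability at most $0.1$.

Finally, $\sqrt{kY}$ is the smallest Euclidean norm of a subsample of the prescribed size, which gives the last statement.
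\end{proof}

\begin{proof}[Proof of the second part of Theorem~\ref{thm:main}]
Since $1/m<1-\alpha$, we can choose $\theta>1/m$ and $\gamma\in(0,\theta]$ with $1-\theta-\gamma>\alpha(1+\gamma)$. Choose $t\in(0,1)$ with $(m^{-1/2}+t)/(1-t)\leq\sqrt\theta$. Let $N=\lceil md\rceil$ and $A=\sqrt N\,V$, where $V$ is a uniformly random $N\times d$ matrix with orthonormal columns.

For a fixed unit $x\in\R^N$, the variable $\norm{V^\top x}$ is distributed as the norm of the first $d$ coordinates of a random unit vector. By Theorem~\ref{thm:sphere}, it exceeds $m^{-1/2}+t$ with probability at most $2e^{-cNt^2}$. Take a $t$-net of the unit sphere of each coordinate subspace of dimension $\lfloor\rho N\rfloor$. By Lemma~\ref{lem:net}, at most $(3e/(\rho t))^{\rho N}$ points are needed in total. For a small constant $\rho>0$ and large $d$, a union bound and Lemma~\ref{lem:net} give a $V$ in which every set of at most $\rho N$ rows has spectral norm at most $\sqrt\theta$. For unit $z$, at most $\rho N$ entries of $Az$ exceed $\rho^{-1/2}$ in magnitude. Hence $A$ is $(\rho^{-1/2},\theta)$-spread.

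The rows of $A$ have norm at most $\sqrt{2md}$. By Lemma~\ref{lem:trim}, with $k$ independent of $d$, on every legal input we have with probability at least $0.7$
\[
\big(\sqrt{1-\theta-\gamma}-\eta\sqrt{2m}\big)\norm{z}\leq\sqrt Y\leq\big(\sqrt{1+\gamma}+\eta\sqrt{2m}\big)\norm{z}.
\]
For small $\eta$, the ratio of the two coefficients is at least $\sqrt\alpha=(1-\eps)/(1+\eps)$. A fixed multiple of $\sqrt Y$ is then a valid output.
\end{proof}

For RHTs we reuse an observation from \cite{CN22}: vectors that are flat on a larger support are more numerous, but also enjoy stronger concentration.

\begin{proof}[Proof of Theorem~\ref{thm:signs}]
With sign diagonals, $A^\top A=NI$ for $N=md$, and all rows have norm $\sqrt d$. Let $\lambda_0=\sqrt{2\ln m}$. Call $u\in\R^d$ \emph{$s$-flat} if it has exactly $s$ nonzero entries, each equal to $\pm s^{-1/2}$. For such $u$, define
\[
\Phi(u)=N^{-1/2}\operatorname{dist}\big(Au,[-\lambda_0,\lambda_0]^N\big).
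\]
This is a convex, $(ms)^{-1/2}$-Lipschitz function of the diagonal entries. Each entry $x$ of $Au$ satisfies $\P\{|x|>t\}\leq2e^{-t^2/2}$ by Hoeffding's inequality, so $\E\Phi(u)^2\leq4e^{-\lambda_0^2/2}=4/m$. By Theorem~\ref{thm:convex},
\[
\Phi(u)\leq\Delta:=\frac{2+\sqrt{8\ln(4d/\delta)}}{\sqrt m}
\]
except with probability $(\delta/(4d))^s$. There are at most $(2d)^s$ vectors that are $s$-flat. So with probability at least $1-\delta$, the bound holds for all of them and all $s$.

Now let $z$ be a unit vector, let $z_1^*\geq\dots\geq z_d^*$ be its absolute entries, and put $z_{d+1}^*=0$. Then $z=\sum_sc_su_s$, where $u_s$ is $s$-flat and $c_s=\sqrt s\,(z_s^*-z_{s+1}^*)\geq0$. Moreover,
\[
\sum_sc_s=\sum_sz_s^*(\sqrt s-\sqrt{s-1})\leq\sum_s\frac{z_s^*}{\sqrt s}\leq\sqrt{1+\ln d}=:\kappa.
\]
Thus $Az$ is within distance $\kappa\Delta\sqrt N$ of $[-\kappa\lambda_0,\kappa\lambda_0]^N$. It follows that $A$ is $(2\kappa\lambda_0,4\kappa^2\Delta^2)$-spread, and $4\kappa^2\Delta^2\leq\eps/4$ by our choice of $m$. Lemma~\ref{lem:trim} with $\theta=\gamma=\eps/4$ and $\eta'=\eps/2$ completes the proof.
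\end{proof}

\section{Proofs for the Polynomial Regime}\label{sec:poly}

\subsection{Proof of Theorem~\ref{thm:concave}}

Here the spikes can be placed along the rows themselves, and Jensen's inequality replaces Lemma~\ref{lem:reg}. Since $\norm{A}_F^2\leq Nd$, there is a subspace of dimension $d'\geq d/2$ on which $\norm{Az}^2\leq2N\norm{z}^2$. We work in this subspace, where $\bar f$ is $\sqrt2$-Lipschitz. Let $b_q$ be the projection of $a_q/\sqrt N$ onto it, so that $\norm{b_q}\leq1$ and $\sum_qb_qb_q^\top\preceq2I$. Put
\[
\rho=d^{-1/2},\qquad v_q=\frac{b_q}{\sqrt{\norm{b_q}^2+\rho}},\qquad S=\sum_qv_qv_q^\top.
\]
Then $\norm{S}\leq2/\rho$, $\tr S\leq N$ and $\inp{b_q}{v_q}^2\geq\norm{b_q}^2-\rho$. Choose $c\in[0,2N/d]$ with $\tr S+cd'=N$. Let
\[
x_0\sim\cN(0,S+cI),\qquad x_1=\sqrt{c+1}\,g+\sum_q\xi_qv_q.
\]
Here $g\sim\cN(0,I)$ and the $\xi_q$ are independent, and each $\xi_q$ is drawn from $\cN(0,1/\rho)$ with probability $\rho$ and is zero otherwise.

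Fix $q$, and let $\sigma_q^2$ be the variance of $\inp{b_q}{x_0}$. Write $\inp{b_q}{x_1}=\xi_q\inp{b_q}{v_q}+Y$. The first term has expected magnitude at most $\sqrt\rho$. Given the support of $\xi$, the variable $Y$ is a centered Gaussian. Its conditional variance has mean
\[
\sigma_q^2+\norm{b_q}^2-\inp{b_q}{v_q}^2\leq\sigma_q^2+\rho.
\]
The function $h(v)=\E_{Z\sim\cN(0,1)}f(\sqrt v\,Z)$ is concave and nondecreasing, and $h(v+\rho)\leq h(v)+\sqrt\rho$. Hence $\E f(\inp{b_q}{x_1})\leq h(\sigma_q^2)+2\sqrt\rho$. Averaging over $q$,
\[
\E\bar f(x_1/\sqrt N)\leq\E\bar f(x_0/\sqrt N)+2d^{-1/4}.
\]

It remains to normalize. We have $\E\norm{x_0}^2=N$ and $\E\norm{x_1}^2=N+d'$. Since $\E\xi_q^4=3/\rho$, expanding the square gives, for $j\in\{0,1\}$,
\[
\Var\norm{x_j}^2\leq2\norm{S+(c+1)I}_F^2+\frac3\rho\sum_q\norm{v_q}^4=O\Big(\frac N\rho+\frac{N^2}{d}\Big)=O\Big(\frac{N^2}{\sqrt d}\Big).
\]
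Set $z_0=x_0/\norm{x_0}$ and $z_1=\sqrt{1+d'/N}\,x_1/\norm{x_1}$. Then
\[
\E\norm{z_j-x_j/\sqrt N}\leq\frac{(\Var\norm{x_j}^2)^{1/2}}{N}=O(d^{-1/4}).
\]
Therefore $\E\bar f(z_1)\leq\E\bar f(z_0)+O(d^{-1/4})$, and some realization satisfies the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:example}}

We store $z$ together with a few additional linear forms, which we call \emph{hints}. These will allow any entry of the stack in Theorem~\ref{thm:signs} to be recomputed from few reads.

\begin{claim}\label{clm:hints}
Let $b=2^\ell$ and $\omega\in(0,1/4)$, and let $\mathsf h$ be the binary entropy function. There are at most $3b^{1-2\omega^2}$ linear forms in $u\in\R^b$, with coefficients in $\{0,\pm1\}$, such that each entry of $H_bu$ is a linear combination of these forms and at most $b^{2\mathsf h(2\omega)}$ entries of $u$. The absolute values of the coefficients in this combination sum to at most $b^3$.
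\end{claim}
\begin{proof}
Index coordinates by subsets of $[\ell]$. Since $(-1)^{|x\cap y|}=\sum_{s\subseteq x\cap y}(-2)^{|s|}$, we have
\[
(H_bu)_x=\sum_{s\subseteq x}(-2)^{|s|}v_s,\qquad\text{where }v_s=\sum_{y\supseteq s}u_y.
\]
Call a set \emph{large} if its size exceeds $(1/2+\omega)\ell$, and \emph{small} if its size is below $(1/2-\omega)\ell$. By Hoeffding's inequality there are at most $b^{1-2\omega^2}$ sets of each kind. The hints are $(H_bu)_x$ for large $x$, $v_s$ for small $s$, and $u_y$ for large $y$.

If $x$ is not large, evaluate the display using hints wherever possible. The remaining terms have $|x\setminus s|\leq2\omega\ell$ and $|y\setminus s|\leq2\omega\ell$, so there are at most $b^{2\mathsf h(2\omega)}$ of them. In total there are at most $b^2$ terms, each with a coefficient of magnitude at most $b$.
\end{proof}

Choose $\omega\in(0,1/4)$ with $2\mathsf h(2\omega)\leq\gamma/4$, and put $r=\lceil4/\gamma\rceil$ and $c=\omega^2/(2r)$. Fix a stack satisfying Theorem~\ref{thm:signs} with $\eps=d^{-c}$ and $\delta=1/4$. It has $m=\Ot(d^c)$ blocks, and its algorithm reads $\Ot(d^{2c})$ entries.

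Write $d=b_1\cdots b_r$, where each $b_i$ is a power of two within a factor $2$ of $d^{1/r}$. Then $H_d=H_{b_1}\otimes\dots\otimes H_{b_r}$ is a product of $r$ layers, and the $i$th layer applies $H_{b_i}$ to $d/b_i$ disjoint groups of coordinates. Our embedding consists of $z$ and the hints of Claim~\ref{clm:hints} for every group in every layer of the computation of each $HD^jz$. The number of hints is
\[
O(mrd^{1-2\omega^2/r})=\Ot(d^{1-3c}),
\]
which is at most $d^{1-c}$ for large $d$. The inputs to any one group are signed sums over disjoint sets of coordinates of $z$. Hence all rows have entries in $\{0,\pm1\}$ and norm at most $\sqrt d$.

An output of layer $i$ can be computed from $k_i$ stored entries, where $k_0=1$ and $k_i\leq3b_i+b_i^{\gamma/4}k_{i-1}$. Thus $k_r=O(rd^{1/r+\gamma/4})=O(rd^{\gamma/2})$, and we can simulate the algorithm of Theorem~\ref{thm:signs} with $\Ot(d^{\gamma/2+2c})\leq d^\gamma$ reads. The coefficients used to compute one entry have absolute values summing to at most $\prod_ib_i^3=d^3$. With $\eta=d^{-4}$, each simulated entry therefore has error at most $\norm{z}/d\leq\eps\norm{z}/2$, which that algorithm tolerates. \qed

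\appendix
\section{Standard Inequalities}\label{sec:misc}

The following facts are used only in Section~\ref{sec:upper}.

\begin{theorem}[{\cite[Theorem 5.1.4]{Ver18}}]\label{thm:sphere}
Let $x$ be uniform on the unit sphere of $\R^N$ and let $\Phi$ be $1$-Lipschitz. Then $\P\{\Phi(x)>\E\Phi(x)+t\}\leq2e^{-cNt^2}$ for all $t>0$, where $c>0$ is an absolute constant.
\end{theorem}

\begin{theorem}[{\cite[Theorem 6.10]{BLM13}, rescaled}]\label{thm:convex}
Let $x$ have independent entries in $[-1,1]$ and let $\Phi$ be convex and $L$-Lipschitz. Then $\P\{\Phi(x)>\E\Phi(x)+t\}\leq e^{-t^2/(8L^2)}$ for all $t>0$.
\end{theorem}

\begin{lemma}[{\cite[Corollary 4.2.13 and Lemma 4.4.1]{Ver18}}]\label{lem:net}
For $t\in(0,1)$, the unit sphere of $\R^s$ has a $t$-net with at most $(3/t)^s$ points. For any such net $\mathcal G$ and any matrix $Y$ with $s$ columns, $\norm{Y}\leq(1-t)^{-1}\max_{x\in\mathcal G}\norm{Yx}$.
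\end{lemma}

\end{document}
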